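\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\wG}{\widetilde{G}}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[Scope of the $\nu$-metric for $H^\infty$]{The exact scope of the abstract $\nu$-metric for $H^\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Frentz and Sasane placed the Hardy algebra $H^\infty$ in the abstract framework for the $\nu$-metric by constructing one Banach algebra $S$ with an index. We find all subsets of the maximal ideal space of $H^\infty$ that arise from such an algebra with a symmetric involution. They are the closed sets that meet the cluster set of every path tending to the unit circle, and there is no smallest one. We then find all plants at which Vinnicombe's formula can be kept. Let $G$ be the graph symbol, normalized on the circle, of a stabilizable plant $P$ of any size. The graph topology has a metric in which each distance from $P$ is either the supremum of the chordal distance on the circle or $1$ if and only if $\limsup_{r\to1}\det G(r\zeta)^*G(r\zeta)=1$ for every point $\zeta$ of the circle. In that case the metric can be obtained from an algebra $S$ in which $P$ is normalized. The algebra of Frentz and Sasane normalizes $P$ only when the determinant tends to $1$ uniformly.
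\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the measurement of plant uncertainty in the robust stabilization of infinite-dimensional linear systems. Background on the factorization approach to control can be found in \cite{Vid}, and on bounded analytic functions in \cite{Gar}.

Let $R$ be a ring of stable transfer functions, with field of fractions $\mathbb{F}(R)$. A controller $C\in\mathbb{F}(R)^{m\times p}$ stabilizes a plant $P\in\mathbb{F}(R)^{p\times m}$ when all entries of
\[
H(P,C):=\begin{bmatrix}P\\ I\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}-C& I\end{bmatrix}
\]
lie in $R$. Since $P$ is only a model, one wants a distance which shows what other plants $C$ stabilizes. For rational plants this is the $\nu$-metric of Vinnicombe \cite{Vin}. It equals the largest chordal distance between the two frequency responses if a certain winding number vanishes, and it equals $1$ otherwise.

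Ball and Sasane \cite{BS} carried this formula over to any triple $(R,S,\iota)$ with the following properties.
\begin{itemize}
\item[(A1)] $R$ is a unital commutative ring without zero divisors.
\item[(A2)] $R$ lies in a semisimple commutative unital complex Banach algebra $S$, which has an involution.
\item[(A3)] The index $\iota$ is a locally constant homomorphism from the group $\inv S$ of invertible elements to an Abelian group, and $\iota(a^*)=-\iota(a)$.
\item[(A4)] An element $f$ of $R\cap\inv S$ belongs to $\inv R$ exactly when $\iota(f)=0$.
\end{itemize}
Their metric is defined on the plants whose coprime factorizations can be normalized \emph{in $S$}. The ring $QA$ of analytic quasicontinuous functions was treated in \cite{BSQA}. For $R=H^\infty$, a formula using winding numbers on circles near the boundary was proposed in \cite{Sas12}. Frentz and Sasane \cite{FS} showed that it comes from a pair $(S_0,W)$ satisfying (A2)--(A4), where $S_0$ is the inductive limit of the algebras of bounded continuous functions on the annuli $r<|z|<1$. For scalar plants, normalization was later avoided in \cite{Sas13}, by maximizing the chordal distance over the maximal ideal space of $S$.

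Every stabilizable plant over $H^\infty$ has a graph symbol $G_P$ that is normalized on the unit circle $\mT$. Normalization in $S_0$ is much stronger. With
\[
\Delta_P(z):=\det\big(G_P(z)^*G_P(z)\big),
\]
it means that $\Delta_P(z)\to1$ uniformly as $|z|\to1$. The two notions are identified in \cite[Remark~3.13]{Sas12}, but the difference matters: on the set of all stabilizable plants, the formula of \cite{Sas12,FS} violates the triangle inequality (Section~6).

This raises two questions. Which other pairs $(S,\iota)$ exist for $H^\infty$, and for which plants can Vinnicombe's formula be kept? For algebras with a symmetric involution, we describe exactly the subsets of the maximal ideal space of $H^\infty$ that such pairs produce (Theorem~\ref{paths}). We deduce that a stabilizable plant $P$ is normalized in one of these algebras if and only if
\begin{equation}\label{radial}
\limsup_{r\to1}\Delta_P(r\zeta)=1\qquad\text{for every }\zeta\in\mT.
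\end{equation}
The distance from $P$ to \emph{every} stabilizable plant of the same size then has Vinnicombe's form. If \eqref{radial} fails, no metric for the graph topology has that form at $P$, whatever condition is put in place of the winding number. This is our main result, Theorem~\ref{main}. Moreover, a single pair serves all plants for which \eqref{radial} holds with $\lim$ in place of $\limsup$. It extends the metric of \cite{FS} from the plants normalized in $S_0$ to a strictly larger class.

The paper is arranged as follows:
\begin{enumerate}
\item Section~2 fixes the notation.
\item Section~3 finds the sets $X$ for which $S=C(X)$ has an index, and shows that other algebras produce no further sets.
\item Section~4 defines the corresponding metric on all stabilizable plants and compares it with that of \cite{FS}.
\item Section~5 proves the main result.
\item Section~6 computes some distances for an undamped system that is not normalized in $S_0$.
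\item Section~7 shows that there is no smallest choice of $X$, and that the sets excluded in Section~3 do not give such metrics for plants of all sizes.
\end{enumerate}

\section{Notation}

Let $\fM$ be the maximal ideal space of $H^\infty$. By the corona theorem, the unit disk $\mD$ is a dense open subset of $\fM$. We identify functions with their Gelfand transforms. The \v{S}ilov boundary $\Gamma\subset\fM$ is the maximal ideal space of $L^\infty(\mT)$, and each $x\in\fM$ has a unique representing measure $\sigma_x$ on $\Gamma$; see \cite[Chapters V and VIII]{Gar}. Matrices carry the operator norm.

Let $\cP(p,m)$ be the set of stabilizable $p\times m$ plants over $H^\infty$. These are the plants with a right coprime factorization $P=ND^{-1}$, and they also have a left coprime factorization $P=\widetilde D^{-1}\widetilde N$ \cite{Smi,Vid}. Put
\[
G=\begin{bmatrix}N\\ D\end{bmatrix},\qquad \wG=\begin{bmatrix}-\widetilde D&\widetilde N\end{bmatrix}.
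\]
We call $G$ a \emph{graph symbol} of $P$. It is unique up to a right factor that is invertible over $H^\infty$. In the \emph{graph topology}, plants converge to $P$ when they have graph symbols that converge uniformly to $G$.

The factorizations can be chosen with $G^*G=I$ and $\wG\wG^*=I$ almost everywhere on $\mT$; see the references in \cite[Remark~3.13]{Sas12}. We write $G_P,\wG_P$ for such a choice, which is unique up to constant unitary factors. The function $\Delta_P=\det(G_P^*G_P)$ is continuous on $\fM$. Each $G_P(x)$ is a contraction, so $\Delta_P(x)\le1$, with equality exactly when $G_P(x)$ is an isometry.

If $C$ stabilizes $P$, then $H(P,C)=G_PL$ for a matrix $L$ over $H^\infty$ with $LG_P=I$. This controller stabilizes $Q\in\cP(p,m)$ if and only if $LG_Q$ is invertible over $H^\infty$, and then $H(Q,C)=G_Q(LG_Q)^{-1}L$ \cite{Vid}. The stability margin $\mu_{P,C}$ is $\|H(P,C)\|_\infty^{-1}$ if $C$ stabilizes $P$, and $0$ otherwise.

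\begin{definition}
An \emph{index pair} is a pair $(S,\iota)$ satisfying (A2)--(A4), where $R=H^\infty$ is a unital subalgebra of $S$ and the involution is symmetric, that is, $\varphi(a^*)=\overline{\varphi(a)}$ for all characters $\varphi$ of $S$. Its \emph{frequency set} $X(S)\subset\fM$ is the compact set of restrictions of these characters to $H^\infty$. A plant is \emph{$S$-normalized} if it has coprime factorizations with $G^*G=I$ and $\wG\wG^*=I$ in $S$.
\end{definition}

Symmetry is automatic in a $C^*$-algebra, and it is used implicitly in the proofs in \cite{BS}. The characters of $S_0$ are the limits of point evaluations as $|z|\to1$, so $X(S_0)=\fM\setminus\mD$.

\begin{lemma}\label{const}
If $\Delta_P(x)=1$, then $G_P=G_P(x)$ on the support of $\sigma_x$, and the matrix $\begin{bmatrix}G_P(x)&\wG_P(x)^*\end{bmatrix}$ is unitary.
\end{lemma}

\begin{proof}
We drop the subscript $P$. The first claim follows from
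\[
\int(G-G(x))^*(G-G(x))\,d\sigma_x=I-G(x)^*G(x)=0.
\]
Let $J$ be a constant isometry onto $(\ran G(x))^\perp$, let $K$ be a right inverse of $\wG$ over $H^\infty$, and put $U=\wG J$. On the support of $\sigma_x$, the matrix $U$ is unitary, $\wG=UJ^*$ and $J^*K=U^*$. Integration gives $\wG(x)=U(x)J^*$ and $J^*K(x)=U(x)^*$. Hence $U(x)U(x)^*=\wG(x)K(x)=I$, and the second claim follows.
\end{proof}

\section{Validity of (A1)--(A4) with $R=H^\infty$ and $S=C(X)$}

Throughout, $X$ is a nonempty closed subset of $\fM$. It satisfies the \emph{generalized argument principle} if every $f\in H^\infty$ with a continuous logarithm on $X$ is invertible in $H^\infty$. This notion goes back to Stolzenberg \cite{Sto}. In \cite[Section~7]{FS} it is derived for $S_0$ from (A4), and the first half of the next proof follows that argument.

\subsection{Construction of the index}

Let $\mathcal{E}_X$ be the group of functions on $X$ that have a zero-free continuous extension to $\fM$, and let
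\[
\iota_X:\inv C(X)\longrightarrow(\inv C(X))/\mathcal{E}_X
\]
be the quotient map, with the target written additively. We will use the Arens--Royden theorem \cite[Section~III.7]{Gam}: for a commutative unital Banach algebra $A$ with maximal ideal space $Y$, the Gelfand transform induces an isomorphism from $\inv A/\exp A$ onto $\inv C(Y)/\exp C(Y)$.

\begin{lemma}\label{gap}
$X$ is the frequency set of an index pair if and only if it satisfies the generalized argument principle. In that case $\Gamma\subset X$, and $(C(X),\iota_X)$ is an index pair.
\end{lemma}

\begin{proof}
Let $X=X(S)$, and let $f\in H^\infty$ have a continuous logarithm on $X$. Then $f$ has one on the maximal ideal space of $S$, so $f\in\exp S$. By (A3), $\iota(f)=0$, and by (A4), $f\in\inv H^\infty$.

Conversely, assume the generalized argument principle. If $|f(x)|>\max_X|f|$ for some $x\in\fM$, then the noninvertible function $f-f(x)$ has a logarithm on $X$, which is impossible. So $\Gamma\subset X$, and $H^\infty$ embeds in $C(X)$. This gives (A2). By Tietze's theorem, $\mathcal{E}_X$ contains the open subgroup $\exp C(X)$, and in particular all positive functions. This gives (A3). Clearly $\iota_X$ vanishes on $\inv H^\infty$. If $f\in H^\infty$ and $\iota_X(f)=0$, then $f=he^g$ on $X$, with $h\in\inv H^\infty$ and $g\in C(\fM)$. Thus $f/h$ is invertible, and (A4) holds.
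\end{proof}

Since $S$ is semisimple and $X(S)\supset\Gamma$, Lemma~\ref{const} now shows that
\begin{equation}\label{normalized}
P\text{ is $S$-normalized}\quad\Longleftrightarrow\quad\Delta_P=1\text{ on }X(S).
\end{equation}
For $S=S_0$ this is the uniform convergence mentioned in the introduction.

\subsection{Description of the frequency sets}

A \emph{boundary path} is a continuous map $\gamma:[0,1)\to\mD$ with $|\gamma(t)|\to1$ as $t\to1$. Its \emph{cluster set} $\cl(\gamma)\subset\fM\setminus\mD$ is the intersection of the closures in $\fM$ of its tails $\gamma([t,1))$. An open set that contains $\cl(\gamma)$ contains the closure of a tail.

We need a theorem of Su\'arez \cite[Theorem~3.2]{Sua}: if $U\subset\fM$ is open, then every bounded holomorphic function on $U\cap\mD$ extends continuously to $U$.

\begin{theorem}\label{paths}
A closed set $X\subset\fM$ is the frequency set of an index pair if and only if it meets the cluster set of every boundary path.
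\end{theorem}

\begin{proof}
Suppose first that $X$ meets every cluster set. Let $f\in H^\infty$ equal $e^g$ on $X$, where we may take $g\in C(\fM)$, and assume that $f$ is not invertible. Choose $a\in\mD$ with $|f(a)|\,\|e^{-g}\|_\infty<1/4$, and put
\[
f_1=f-f(a),\qquad \chi=|f_1e^{-g}-1|.
\]
Then $\chi<1/4$ on $X$ and $\chi(a)=1$. Let $\Omega$ be the component of $\{z\in\mD:\chi(z)>1/2\}$ containing $a$. If $\Omega$ were relatively compact in $\mD$, then $\chi=1/2$ on $\partial\Omega$. The Brouwer degree of $f_1$ on $\Omega$ at $0$ would equal that of $e^g$, which is $0$. But this degree counts the zeros of $f_1$, and $f_1(a)=0$. So $\Omega$ is not relatively compact.

Cover the closure of $\Omega$ in $\mD$ by a family of open disks that is locally finite in $\mD$. Choose each disk to be relatively compact in $\mD$, to meet $\Omega$, and to lie in $\{\chi>1/4\}$. The intersection graph of the family is infinite, connected and locally finite. By K\"onig's lemma it contains an infinite path without repetitions. Joining successive centres gives a boundary path on which $\chi>1/4$. Its cluster set misses $X$, a contradiction. Hence Lemma~\ref{gap} applies.

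Next, let $X$ be a frequency set, and assume that $\cl(\gamma)\cap X=\emptyset$. After passing to a tail, we find a real $\chi\in C(\fM)$ with $\chi=1$ on $X$ and $\chi=0$ on $\gamma$. By the Stone--Weierstrass theorem, $\chi$ is a uniform limit of finite sums $\sum\overline{f_j}g_j$ with $f_j,g_j\in H^\infty$. So it has radial limits almost everywhere, and these form the element $\chi|_\Gamma=1$ of $L^\infty(\mT)$. For almost every $\zeta$, therefore, a tail of $\gamma$ avoids the radius ending at $\zeta$. Any two points of $\mT$ are separated by two such radii. It follows that $\gamma$ converges to a point of $\mT$, which we may take to be $1$.

The image of $\gamma$, together with $1$, contains a simple arc ending at $1$. Let $a$ be the last point of this arc at which the real part is smallest, and let $J$ be the subarc from $a$ to $1$. Let $J'$ be the horizontal segment that runs leftwards from $a$ to $\mT$. The crosscut $J'\cup J$ divides $\mD$ into two domains $\Omega_+$ and $\Omega_-$, adjacent to the upper and the lower side of $J'$. Using the principal logarithm, put
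\[
\lambda(z)=\operatorname{Log}(z-a)\ \text{ on }\Omega_+,\qquad \lambda(z)=\operatorname{Log}(z-a)+2\pi i\ \text{ on }\Omega_-.
\]
The two definitions match along $J'\setminus\{a\}$. So $\lambda$ is a holomorphic logarithm of $z-a$ on $\mD\setminus J$, with bounded imaginary part. The open set $U=\{\chi>1/2\}\supset X$ avoids $J\cap\mD$ and a neighbourhood of $a$. By the theorem of Su\'arez, $\lambda$ extends continuously to $U$, and $e^\lambda=z-a$ there because $\mD$ is dense. Since $z-a$ is not invertible, this contradicts Lemma~\ref{gap}.
\end{proof}

\section{The $\nu$-metric when $(R,S,\iota)=(H^\infty,C(X),\iota_X)$}

For $m$-dimensional subspaces $V,V'$ of $\mC^{p+m}$, let $\theta(V,V')\in[0,\pi/2]$ be the largest angle between a nonzero vector of $V'$ and the subspace $V$. This is a metric, and $\sin\theta(V,V')$ is the distance between the orthogonal projections onto $V$ and $V'$. Let $\Pi_P(x)$ be the orthogonal projection onto $\ran G_P(x)$, and put
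\[
\kappa_X(P,Q):=\max_{x\in X}\|\Pi_P(x)-\Pi_Q(x)\|.
\]
At points where $\Delta_P=\Delta_Q=1$, Lemma~\ref{const} gives $\|\Pi_P-\Pi_Q\|=\|\wG_QG_P\|$. In particular,
\[
\kappa_\Gamma(P,Q)=\|\wG_QG_P\|_\infty,
\]
which is the supremum of the chordal distance on $\mT$.

\begin{definition}
Let $X$ be a frequency set. For $P,Q\in\cP(p,m)$, put
\[
d_X(P,Q):=\begin{cases}
\kappa_X(P,Q)&\text{if }\det(G_P^*G_Q)\in\inv C(X)\text{ and }\iota_X(\det(G_P^*G_Q))=0,\\
1&\text{otherwise.}
\end{cases}
\]
\end{definition}

Any graph symbols may be used here, normalized or not. The determinant is invertible in $C(X)$ exactly when $\kappa_X(P,Q)<1$. This definition is the matrix form of the construction in \cite{Sas13}, and on $C(X)$-normalized plants it gives the metric of \cite{BS}. The next two proofs adapt the arguments of \cite{Vin,BS}.

\begin{lemma}\label{three}
Let $F_1,F_2,F_3$ be continuous $(p+m)\times m$ matrix functions of rank $m$ on $X$, with $\theta(\ran F_1,\ran F_2)+\theta(\ran F_2,\ran F_3)<\pi/2$ on $X$. Then the following determinants are invertible in $C(X)$, and
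\[
\iota_X(\det(F_1^*F_3))=\iota_X(\det(F_1^*F_2))+\iota_X(\det(F_2^*F_3)).
\]
\end{lemma}

\begin{proof}
Put $\Pi=F_2(F_2^*F_2)^{-1}F_2^*$, and fix a point of $X$. For $0\ne v\in\ran F_3$ and $0\le t\le1$, the vector $\Pi v+t(I-\Pi)v$ is nonzero, and its angle with $\Pi v$ is at most $\theta(\ran F_2,\ran F_3)$. So it is not orthogonal to $\ran F_1$. Thus $\det\big(F_1^*(\Pi+t(I-\Pi))F_3\big)$ is a path in $\inv C(X)$. Compare the indices of its endpoints, noting that $\det(F_2^*F_2)>0$.
\end{proof}

\begin{theorem}\label{metric}
For every frequency set $X$, $d_X$ is a metric on $\cP(p,m)$ that induces the graph topology. For all $P,Q\in\cP(p,m)$ and all controllers $C$,
\begin{equation}\label{robust}
\arcsin\mu_{Q,C}\ge\arcsin\mu_{P,C}-\arcsin d_X(P,Q).
\end{equation}
\end{theorem}

\begin{proof}
Symmetry and $d_X(P,P)=0$ are clear. If $d_X(P,Q)=0$, then $\wG_QG_P=0$, so $P=Q$. The triangle inequality for $\arcsin d_X$ is trivial when the sum of the two terms is at least $\pi/2$. Otherwise it follows from Lemma~\ref{three} and the triangle inequality for $\theta$. Since the sine is increasing and concave on $[0,\pi/2]$, $d_X$ is a metric as well.

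For \eqref{robust}, we may assume that $d_X(P,Q)<\mu_{P,C}$. Write $E_P=H(P,C)=G_PL$. The idempotent $E_P(x)$ has norm $1/\cos\theta(\ran L(x)^*,\ran G_P(x))$. As $X\supset\Gamma$, this gives
\[
\max_X\theta(\ran L^*,\ran G_P)=\pi/2-\arcsin\mu_{P,C}.
\]
Lemma~\ref{three}, applied to $L^*,G_P,G_Q$, yields $\iota_X(\det(LG_Q))=0$. By (A4), $C$ stabilizes $Q$. The last display therefore also holds with $Q$ in place of $P$, and \eqref{robust} follows from the triangle inequality for $\theta$.

In the same situation put $E_Q=H(Q,C)$. Then $E_PE_Q=E_P$, and so on $X$
\[
E_Q-E_P=(I-E_P)(I-\Pi_P)\Pi_QE_Q.
\]
Hence $\|E_Q-E_P\|_\infty\le\|I-E_P\|_\infty\, d_X(P,Q)/\mu_{Q,C}$. If $d_X(P,Q)\to0$, then by \eqref{robust} the graph symbol $E_QG_P=G_Q(LG_Q)^{-1}$ of $Q$ tends to $G_P$. Conversely, let graph symbols $G_n$ of $Q_n$ tend to $G_P$. For large $n$, $\det(G_P^*G_n)$ has no zeros on $\fM$, and so $d_X(P,Q_n)=\kappa_X(P,Q_n)\to0$.
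\end{proof}

The distance $d_\nu(P,Q)$ of \cite{FS} equals $\|\wG_QG_P\|_\infty$ if $\det(G_P^*G_Q)$ is bounded away from zero near $\mT$ and has winding number $0$ on circles near $\mT$. Otherwise it equals $1$.

\begin{theorem}\label{coincide}
If $X\subset\fM\setminus\mD$ is a frequency set, then $d_X(P,Q)=d_\nu(P,Q)$ for all $S_0$-normalized plants $P,Q\in\cP(p,m)$.
\end{theorem}

\begin{proof}
By \eqref{normalized}, $\kappa_X(P,Q)=\kappa_{\fM\setminus\mD}(P,Q)=\|\wG_QG_P\|_\infty$. If this number is $1$, both distances are $1$. Otherwise the zeros of $f=\det(G_P^*G_Q)$ in $\fM$ lie in a disk $|z|<r<1$. Let $n$ be the winding number of $f$ on $|z|=r$. Then $fz^{-n}$ can be redefined on that disk so as to be continuous and zero-free on $\fM$. Thus $\iota_X(f)=n\,\iota_X(z)$. By (A4) applied to $z^{|n|}$, this vanishes exactly when $n=0$.
\end{proof}

\section{Vinnicombe's formula can be kept at $P$ exactly when \eqref{radial} holds}

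The aim of this section is the following result.

\begin{theorem}\label{main}
For $P\in\cP(p,m)$, the following are equivalent.
\begin{itemize}
\item[(a)] $\limsup_{r\to1}\Delta_P(r\zeta)=1$ for every $\zeta\in\mT$.
\item[(b)] $P$ is $S$-normalized for some index pair $(S,\iota)$.
\item[(c)] The graph topology on $\cP(p,m)$ is induced by a metric $d$ such that
\[
d(P,Q)\in\big\{\|\wG_QG_P\|_\infty,\ 1\big\}\qquad\text{for all }Q\in\cP(p,m).
\]
\end{itemize}
If these hold, then in {\rm(c)} one can take $d=d_X$ for a frequency set $X$, so that \eqref{robust} holds.
\end{theorem}

\subsection{Construction of the metric}

We pass from radii to arbitrary paths by Lindel\"of's classical reflection argument.

\begin{lemma}\label{lindelof}
Let $g:\mD\to\mC^n$ be holomorphic with $|g|\le1$, and suppose that $|g|<c<1$ on a boundary path $\gamma$. If $\zeta\in\mT$ is a limit point of $\gamma$, then $\limsup_{r\to1}|g(r\zeta)|\le\sqrt c$.
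\end{lemma}

\begin{proof}
Pass to the right half-plane by $s=(\zeta+z)/(\zeta-z)$. The radius becomes $[1,\infty)$, and $\gamma$ becomes unbounded. Let $|\gamma(0)|<r_0<\sigma<r_1$, and let $\Omega$ be the half-annulus $r_0<|s|<r_1$, $\re s>0$. The open set $\{|g|<c\}$ contains a polygonal crosscut $J$ of $\Omega$ that joins the two semicircles. Let $J^*$ be its reflection in the real axis. The subharmonic function $v(s)=\log|g(s)|+\log|g(\bar s)|$ is nonpositive, and it is at most $\log c$ on $J\cup J^*$.

If $\sigma\notin J\cup J^*$, then $J$ separates $\sigma$ from one vertical side of $\Omega$, and $J^*$ separates it from the other. The maximum principle on the component of $\Omega\setminus(J\cup J^*)$ containing $\sigma$ gives
\[
2\log|g(\sigma)|=v(\sigma)\le(1-\omega)\log c,
\]
where $\omega$ is the harmonic measure at $\sigma$ of the two semicircles in $\Omega$. This bound also holds if $\sigma\in J\cup J^*$. Finally, $\omega\to0$ when first $r_1\to\infty$ and then $\sigma\to\infty$.
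\end{proof}

\begin{theorem}\label{family}
Let $\mathcal{F}$ be a family of stabilizable plants. There is an index pair $(S,\iota)$ for which all members of $\mathcal{F}$ are $S$-normalized if and only if
\begin{equation}\label{joint}
\limsup_{r\to1}\Delta_{P_1}(r\zeta)\cdots\Delta_{P_k}(r\zeta)=1\qquad(k\ge1,\ P_1,\dots,P_k\in\mathcal{F},\ \zeta\in\mT).
\end{equation}
In that case
\[
X=X_{\mathcal{F}}:=\{x\in\fM\setminus\mD:\Delta_P(x)=1\text{ for all }P\in\mathcal{F}\}
\]
is a frequency set. For every $P\in\mathcal{F}$ and every stabilizable $Q$ of the same size,
\begin{equation}\label{formula}
d_X(P,Q)=\begin{cases}
\|\wG_QG_P\|_\infty&\text{if }\det(G_P^*G_Q)\in\inv C(X)\text{ and }\iota_X(\det(G_P^*G_Q))=0,\\
1&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
A frequency set meets the cluster set of each radius, so \eqref{joint} is necessary by \eqref{normalized}.

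Assume \eqref{joint}, and suppose that $X$ misses $\cl(\gamma)$. By compactness, some product $\Delta_{P_1}\cdots\Delta_{P_k}$ stays below a constant less than $1$ on a tail of $\gamma$. By the Cauchy--Binet formula this product is $|g|^2$, where $g$ is the tensor product of the vectors of maximal minors of the $G_{P_j}$. Lemma~\ref{lindelof} now contradicts \eqref{joint}. So $X$ is a frequency set, and by \eqref{normalized} the members of $\mathcal{F}$ are $C(X)$-normalized.

To prove \eqref{formula}, let $\mathcal{B}$ be the closed subalgebra of $L^\infty(\mT)$ generated by $H^\infty$, $\bar z$ and the entries of all $G_P^*$ with $P\in\mathcal{F}$. By the uniqueness of representing measures, the characters of $\mathcal{B}$ are those measures $\sigma_x$ which are multiplicative on $\mathcal{B}$. Multiplicativity forces $|z(x)|=1$ and $G_P(x)^*G_P(x)=I$, so that $x\in X$. Conversely, if $x\in X$, then $z$ and all $G_P$ are constant on the support of $\sigma_x$, so $\sigma_x$ is multiplicative on $\mathcal{B}$. Thus $X$ is the maximal ideal space of $\mathcal{B}$.

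If $\det(G_P^*G_Q)$ has no zeros on $X$, it follows that $Y=\wG_PG_Q(G_P^*G_Q)^{-1}$ has entries in $\mathcal{B}$. Hence $Y(x)=\int Y\,d\sigma_x$ for $x\in X$, and the maximum of $\|Y\|$ over $X$ is attained on $\Gamma$. By Lemma~\ref{const}, on $X$ we have $\ran G_Q=\ran(G_P+\wG_P^*Y)$ and $\|Y\|=\tan\theta(\ran G_P,\ran G_Q)$. So $\kappa_X(P,Q)=\kappa_\Gamma(P,Q)$.
\end{proof}

Taking $\mathcal{F}=\{P\}$ and using Theorem~\ref{metric}, we obtain all of Theorem~\ref{main} except the implication from (c) to (a). Condition \eqref{joint} also holds for the whole class
\[
\mathcal{R}:=\Big\{P\text{ stabilizable}:\ \lim_{r\to1}\Delta_P(r\zeta)=1\text{ for every }\zeta\in\mT\Big\}.
\]
This class contains every $S_0$-normalized plant, and by Theorem~\ref{coincide} the metric for $X=X_{\mathcal{R}}$ agrees with $d_\nu$ on those plants.

\subsection{Necessity of the radial condition}

The obstruction is a path of plants along which the frequency response returns to that of $P$ while the closed loop acquires an unstable pole. The idea was suggested by the theorem of Nestoridis \cite{Nes} that $\exp\frac{z+1}{z-1}$ and $z\exp\frac{z+1}{z-1}$ lie in one component of the space of inner functions. We do not use that theorem.

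\begin{lemma}\label{loop}
Let $X\subset\fM$ be closed and nonempty. Let $G_t$, $0\le t\le1$, be a norm continuous path of $(p+m)\times m$ matrices over $H^\infty$ such that
\begin{itemize}
\item[(i)] $G_t$ is a graph symbol of a plant $Q_t$ for $t<1$;
\item[(ii)] $\det(G_0^*G_t)$ has no zeros on $X$ for $0\le t\le1$;
\item[(iii)] $G_1=G_0U$, where $U$ is a matrix over $H^\infty$ and $\det U$ has an isolated zero in $\mD$.
\end{itemize}
Then no metric $d$ inducing the graph topology on $\cP(p,m)$ satisfies $d(Q_0,Q)\in\{\kappa_X(Q_0,Q),1\}$ for all $Q$.
\end{lemma}

\begin{proof}
The function $k(t)=\max_X\sin\theta(\ran G_0,\ran G_t)$ is continuous and less than $1$ on $[0,1]$, and $k(0)=k(1)=0$. Suppose that $d$ exists. Then $d(Q_0,Q_t)$ is continuous on $[0,1)$, vanishes at $0$ and lies in $\{k(t),1\}$. So it equals $k(t)$, and $Q_t\to Q_0$ as $t\to1$. Thus $G_tU_t\to G_0$ for suitable $U_t$ invertible over $H^\infty$. If $L$ is a left inverse of $G_0$, then $LG_t$ is invertible over $H^\infty$ for $t$ near $1$. But $\det(LG_t)\to\det U$, which contradicts Hurwitz's theorem.
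\end{proof}

From now on, suppose that \eqref{radial} fails at $\zeta$. We use the variable $s=(\zeta+z)/(\zeta-z)$, so that $H^\infty$ refers to the right half-plane and $L^\infty$ to the imaginary axis. There is a $c<1$ with $\Delta_P(a)\le c$ for all large real $a$. Write $G=G_P$ and $\wG=\wG_P$. Choose matrices $L,K$ over $H^\infty$ with $LG=I$ and $\wG K=I$. After replacing $K$ by $K-GLK$ we have $LK=0$, and hence $GL+K\wG=I$. So on the imaginary axis
\begin{equation}\label{Phi}
G^*=L+\Phi\wG,\qquad\text{where }\Phi:=G^*K.
\end{equation}
For $a>0$, put
\[
w_a(s)=\frac{a-s}{a+s},\qquad\langle f\rangle_a=\frac1\pi\int_{-\infty}^{\infty} f(i\omega)\frac{a}{a^2+\omega^2}\,d\omega.
\]
For $f\in H^\infty$ we have $\langle f\rangle_a=f(a)$.

\begin{lemma}\label{means}
There are a number $T\ge2$, a row $v$ and a column $y$, with all entries of $v$ and $y$ in $\inv H^\infty$, such that $\phi:=v\Phi y$ satisfies
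\[
\re\langle\phi\, w_{a_k}\rangle_{a_k}\ge1\qquad\text{for }a_k:=T^{2k},\ k=1,2,\dots.
\]
\end{lemma}

\begin{proof}
First fix one large $a$. The matrix $\wG(G-G(a))=-\wG G(a)$ vanishes at $a$, so it equals $w_aH$ with $\|H\|_\infty\le1$. Since $\langle L(G-G(a))\rangle_a=0$, \eqref{Phi} gives
\[
\langle\tr(\Phi H)w_a\rangle_a=\tr\langle G^*(G-G(a))\rangle_a=\tr(I-G(a)^*G(a))\ge1-\Delta_P(a)\ge1-c.
\]
Hence $|\langle\Phi_{ij}H_{ji}w_a\rangle_a|\ge\eta:=(1-c)/(pm)$ for some $i,j$.

Let $v(\lambda)$ be the row with $i$th entry $e^\lambda$, and $y(\lambda')$ the column with $j$th entry $e^{\lambda'H_{ji}}$, all other entries being $1$. The entire function $f(\lambda,\lambda')=\langle v(\lambda)\Phi y(\lambda')w_a\rangle_a$ satisfies $|f(0,0)|\le pm\|\Phi\|_\infty$. Its Taylor coefficient at $\lambda\lambda'$ has modulus at least $\eta$. Let $M$ be the maximum of $\re f$ on the torus $|\lambda|=|\lambda'|=\rho$. The Fourier coefficients of the nonnegative function $M-\re f$ on this torus are bounded by its mean, so
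\[
M\ge\re f(0,0)+\rho^2\eta/2.
\]
Fix $\rho$, independently of $a$, so that $M\ge2$. For each large $a$ we obtain $v_a,y_a$ with
\begin{equation}\label{local}
\re\langle v_a\Phi y_aw_a\rangle_a\ge2,
\end{equation}
and each of their entries has the form $e^g$ with $g\in H^\infty$, $\|g\|_\infty\le\rho$.

We now glue these together. For large $T$ and $a_k=T^{2k}$, put
\[
\chi_k(s)=\frac{s}{s+a_k/T}\cdot\frac{a_kT}{s+a_kT}.
\]
On $\re s\ge0$ we have $|\chi_k(s)|\le\min\{1,T|s|/a_k,Ta_k/|s|\}$, and hence $\sum_k|\chi_k|\le5$. At $s=i\tau a_k$, with $\tau\ne0$ real,
\[
|1-\chi_k|+\sum_{l\ne k}|\chi_l|\le\frac3T\Big(|\tau|+\frac1{|\tau|}\Big).
\]
Consider one position in the row or the column, and let $e^{g_k}$ be the entry of $v_{a_k}$ or $y_{a_k}$ there. Define the corresponding entry of $v$ or $y$ to be $e^g$, where $g=\sum_k\chi_kg_k$. Then $g\in H^\infty$ and $\|g\|_\infty\le5\rho$. By dominated convergence, $\sup_k\langle|g-g_k|\rangle_{a_k}\to0$ as $T\to\infty$. So for large $T$ the claim follows from \eqref{local}.
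\end{proof}

Put $b(s)=(1-s)/(1+s)$.

\begin{lemma}\label{half}
There are $\alpha\in H^\infty$ and $\beta\in\inv H^\infty$ such that, with $\psi=\alpha+\beta\phi$, the essential ranges of $\psi$ and $b\psi$ are both disjoint from $(-\infty,0]$.
\end{lemma}

\begin{proof}
Let $M=\|\phi\|_\infty$. Let $F_k$ be the holomorphic function that is real at $a_k$ and whose real part is the Poisson integral of $M-\re(\phi w_{a_k})$. Then $0\le\re F_k\le2M$ and $F_k(a_k)\le M-1$. Put $\delta=1/(8M^2)$ and $\ell(\lambda)=\lambda/(1+\delta\lambda)$. For $0\le\re\lambda\le2M$ we have
\[
|\ell(\lambda)|\le1/\delta,\qquad\re\ell(\lambda)\ge\ell(\re\lambda)\ge\re\lambda-1/2.
\]
The functions $q_k=\ell(F_k)-\ell(F_k(a_k))$ therefore satisfy $q_k(a_k)=0$, $\|q_k\|_\infty\le2/\delta$, and
\begin{equation}\label{sector}
\re(q_k+\phi w_{a_k})\ge1/2\qquad\text{almost everywhere.}
\end{equation}
Define
\[
\alpha=(1+s)\sum_{k\ge1}\frac{q_k}{w_{a_k}}\,\frac{a_k}{(a_k+s)^2},\qquad
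\beta=(1+s)\sum_{k\ge1}\frac{a_k}{(a_k+s)^2}.
\]
Since $(a_k)$ is a geometric sequence, $\sum_ka_k/(a_k^2+|s|^2)$ is bounded above and below by positive multiples of $1/(1+|s|)$. So $\alpha,\beta\in H^\infty$.

For $s\ne0$ in the closed half-plane,
\[
\frac{s\beta(s)}{1+s}=\sum_{k\ge1}\frac1{2+s/a_k+a_k/s},
\]
and every term has positive real part. If $|s|\ge1$, the term with $a_k/T^2\le|s|<a_k$ has real part at least $2/(3+T^2)^2$. On the closed half-disk $|s|\le1$, the function $\beta$ is continuous and has no zeros, since also $\beta(0)>0$. Hence $\beta\in\inv H^\infty$.

At $s=i\omega$ we have $\psi=(1+s)\Sigma$ and $b\psi=(1-s)\Sigma$, where
\[
\Sigma=\sum_{k\ge1}(q_k+\phi w_{a_k})\frac{a_k}{a_k^2+\omega^2}.
\]
By \eqref{sector} and the bound on the $q_k$, there is a $\delta'>0$ with $|\arg\Sigma|\le\pi/2-\delta'$ and $|\psi|\ge\delta'$. As $|\arg(1\pm i\omega)|<\pi/2$, the lemma follows.
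\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{main}]
We have assumed that (a) fails. To see that (c) fails, we construct a path as in Lemma~\ref{loop}, with $X=\Gamma$ and $Q_0=P$. Choose a column $v'$ over $H^\infty$ with $vv'=1$. For $A,B\in H^\infty$, put
\[
G_{A,B}=G+\big((A-1)Gv'+BKy\big)v.
\]
Then
\begin{equation}\label{rankone}
LG_{A,B}=I+(A-1)v'v,\qquad\wG G_{A,B}=Byv,\qquad\det(G^*G_{A,B})=A+B\phi\ \text{ on }\Gamma.
\end{equation}

Suppose that $A$ and $B$ have no common zero on $\fM$. If $G_{A,B}(x)\xi=0$ for a vector $\xi$, then the first two identities give $Av\xi=Bv\xi=0$ at $x$. So $v\xi=0$, and then $\xi=0$ by the first identity. The maximal minors of $G_{A,B}$ thus have no common zero on $\fM$, and $G_{A,B}$ is left invertible over $H^\infty$. Let $D$ and $K_2$ consist of the last $m$ rows of $G$ and $K$. The last $m$ rows of $G_{A,B}$ have determinant $(A+Bh)\det D$, where $h=vD^{-1}K_2y\in\mathbb{F}(H^\infty)$. So $G_{A,B}$ is a graph symbol if, in addition, $A+Bh$ is not identically zero.

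For a small complex number $\varepsilon$, let $(A,B)$ run through the following two segments in turn, with $0\le t\le1$ on each:
\begin{align*}
A&=1-t+t(b\alpha+\varepsilon),&B&=tb\beta;\\
A&=b\big((1-t)\alpha+t\big)+\varepsilon,&B&=(1-t)b\beta.
\end{align*}
The path starts at $(1,0)$, where $G_{A,B}=G$, and ends at $(b+\varepsilon,0)$.

Between these endpoints, the only zero of $B$ on $\fM$ is $s=1$. There $A$ equals $1-t+t\varepsilon$ or $\varepsilon$, which is nonzero if $\varepsilon\notin(-\infty,0]$. Put $h_1=b(\alpha+\beta h)$. On the first segment, $A+Bh=1-t+t(h_1+\varepsilon)$ can vanish identically only if $h_1$ is constant and $\varepsilon\in-h_1+(-\infty,0]$. On the second, $A+Bh=(1-t)h_1+tb+\varepsilon$ is constant for at most one $t$, because $b$ is not constant. So condition (i) of Lemma~\ref{loop} holds for all $\varepsilon$ outside two half-lines and a point.

On the two segments, $A+B\phi$ equals
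\[
1-t+tb\psi+t\varepsilon\qquad\text{and}\qquad b\big((1-t)\psi+t\big)+\varepsilon.
\]
By Lemma~\ref{half}, these are bounded away from zero, uniformly in $t$, when $|\varepsilon|$ is small. By \eqref{rankone}, condition (ii) holds. At the end of the path $G_{A,B}=GU$ with $U=I+(b+\varepsilon-1)v'v$. Here $\det U=b+\varepsilon$ has a simple zero in the half-plane, so (iii) holds too.
\end{proof}

\section{A computational example}

We take $X=X_{\mathcal{R}}$ and use the variable $s=(1+z)/(1-z)$. Consider
\[
Z(s)=\sum_{n\ge1}\frac{s}{s^2+n^4},\qquad u=\frac{1-Z}{1+Z}.
\]
The plant $Z$ is undamped and has the natural frequencies $n^2$ of a pinned Euler--Bernoulli beam. It is meromorphic in the plane, has positive real part in the right half-plane, and is purely imaginary on the axis. So $u$ is inner and continues analytically across each finite point of the axis. Also $u(\sigma)\to1$ as $\sigma\to+\infty$, because $Z(\sigma)=O(\sigma^{-1/2})$. We have
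\[
G_Z=\frac12\begin{bmatrix}1-u\\1+u\end{bmatrix},\qquad\Delta_Z=\frac{1+|u|^2}{2},
\]
and hence $Z\in\mathcal{R}$. On the other hand, $u(in^2)=-1$ for all $n$, so $u$ is not a finite Blaschke product. It therefore comes arbitrarily close to every value in $\mD$ near the boundary, and $Z$ is not $S_0$-normalized.

Suppose first that the gain is uncertain. For $k>0$, the plant $kZ$ has the graph symbol $(k(1-u),1+u)^{\top}$, whose inner product with $G_Z$ is positive on $\fM$. By \eqref{formula},
\[
d_X(Z,kZ)=\sup_{\tau\in\mathbb{R}}\frac{|k-1|\,|\tau|}{\sqrt{(1+\tau^2)(1+k^2\tau^2)}}=\frac{|k-1|}{k+1}.
\]

Next, consider the stable plants $P_t=2u-t$ for $t\ge0$. Since $\Delta_{P_0}=(1+4|u|^2)/5$, we have $P_0\in\mathcal{R}$. On $X$, where $|u|=1$, the function to be tested is $1+\overline{P_0}P_t=5-2t\bar u$. For $t<5/2$ its index is $0$. For $t>5/2$ its index is $-\iota_X(u)$, which is nonzero by (A4). For $t=5/2$ it is not invertible, since $u=1$ at $s=0$. Thus
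\[
d_X(P_0,P_t)=\begin{cases}
\dfrac{t}{\sqrt{5+5(2-t)^2}}&\text{if }0\le t<5/2,\\[2ex]
1&\text{if }t\ge5/2.
\end{cases}
\]

For comparison, apply the formula for $d_\nu$ to these plants, with factorizations normalized on $\mT$. The normalizing factors are invertible in $H^\infty$ and do not affect the test. In the whole half-plane, $\re(1+\overline{P_t}P_{t'})\ge1-(t-t')^2/4$. Hence
\[
d_\nu(P_0,P_{1.9})\le1.9/\sqrt5<0.85,\qquad d_\nu(P_{1.9},P_2)\le0.1.
\]
But $1+\overline{P_0}P_2=1+4|u|^2-4\bar u$ tends to $0$ as $u\to1/2$, so $d_\nu(P_0,P_2)=1$. The triangle inequality fails, and so \cite[Theorem~3.15]{Sas12} does not hold on the set of all stabilizable plants.

Finally, the delay plants $P=e^{-sT}(s-a)/(s-b)$ of \cite[Section~6]{FS}, with $T,b>0$ and real $a\ne b$, have $\Delta_P(\sigma)\to1/2$ as $\sigma\to+\infty$. They satisfy none of the conditions of Theorem~\ref{main}.

\section{The choice of the set $X$}

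A smaller frequency set gives a smaller metric, and hence a better bound in \eqref{robust}. We close with two results on how small $X$ can be.

\subsection{There is no smallest frequency set}

\begin{theorem}
The intersection of all frequency sets is $\Gamma$, and $\Gamma$ is not a frequency set.
\end{theorem}

\begin{proof}
Every frequency set contains $\Gamma$. The function $\exp\frac{z+1}{z-1}$ is unimodular on $\Gamma$ and vanishes on the cluster set of the radius $[0,1)$. So $\Gamma$ is not a frequency set, by Theorem~\ref{paths}.

Let $x\notin\Gamma$. By Newman's description of $\Gamma$ \cite[Section~V.2]{Gar}, there are an inner function $u$ and a number $c$ with $|u(x)|<c<1$. The set $E$ of all $\zeta\in\mT$ with $\limsup_{r\to1}|u(r\zeta)|<1$ has measure zero. Choose open sets $E_n\supset E$ of measure less than $2^{-n}$. Let $F$ be holomorphic in $\mD$, with real part the Poisson integral of $1+\sum_n\mathbf{1}_{E_n}$. Then $|F(z)|\to\infty$ as $z$ tends to any point of $E$. The function $h=\exp(i\log F)$ is invertible in $H^\infty$, and $\log|F|$ is a continuous argument of $h$ on $\mD$. Put
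\[
O=\{x'\in\fM:\ |u(x')|<c,\ \re(h(x')/h(x))>0\}.
\]
Suppose that $O$ contains a tail of a boundary path. By Lemma~\ref{lindelof}, the limit points of the path lie in $E$. So the argument of $h$ is unbounded along the tail, although $h$ stays in a half-plane there. This is impossible. By Theorem~\ref{paths}, $\fM\setminus O$ is a frequency set, and it omits $x$.
\end{proof}

\subsection{Other sets give no metric}

The axioms (A3) and (A4) were introduced in \cite{BS} as sufficient conditions. The next result shows that they are also necessary, if plants of all sizes are to be treated.

\begin{theorem}
Let $X\subset\fM$ be a nonempty closed set which is not a frequency set. Then, for some $p$, no metric $d$ inducing the graph topology on $\cP(p,1)$ satisfies $d(P,Q)\in\{\kappa_X(P,Q),1\}$ for all $P,Q$.
\end{theorem}

\begin{proof}
By Lemma~\ref{gap}, some noninvertible $f\in H^\infty$ equals $e^g$ on $X$, with $g\in C(X)$. After subtracting a small value of $f$, we may assume that $f$ has a zero in $\mD$. In particular, $f$ is not constant. Choose an integer $n$ with $\max_X|g|<n\pi/6$.

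By the Stone--Weierstrass theorem, there are columns $a,b_1,\dots,b_{n-1}$ over $H^\infty$, of a common length, such that $|a^*b_je^{-jg/n}-1|<1/2$ on $X$. Append the entries $1,1$ to $a$, and the entries $-f_j,f_j$ to $b_j$, where $f_j=1-j/n+(j/n)f$. This leaves $a^*b_j$ unchanged. Put $b_0=a$ and $b_n=fa$, and let $b(t)$ be the piecewise linear path with $b(j/n)=b_j$. For $0\le j<n$, both $a^*b_je^{-jg/n}$ and $a^*b_{j+1}e^{-jg/n}$ have positive real part on $X$. So $a^*b(t)$ has no zeros on $X$. Put
\[
G_t=\begin{bmatrix}t(1-t)\\ b(t)\end{bmatrix}.
\]
For $t<1$ this column has a nonzero constant entry, and its last entry $1-t+tf$ is not identically zero. Hence it is a graph symbol. Moreover, $G_0^*G_t=a^*b(t)$ and $G_1=G_0f$. Lemma~\ref{loop} completes the proof.
\end{proof}

\end{document}
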